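# Overparameterized Recurrent Neural Nets Learn the State Space of Every Permutation Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized Recurrent Neural Network (RNN) can fit short sequences in many ways that fail on long ones, yet gradient-based training often finds a solution that extrapolates. Cohen-Karlik et al. (2023) attributed this to a bias towards low-dimensional state spaces. They proved it for linear RNNs that are symmetric and balanced, assuming that training converges.

We prove an end-to-end theorem for second-order RNNs, whose transitions depend on the input and whose input-output maps are non-linear. The student has dense transition matrices and a linear or smooth non-linear activation. It is trained by unregularized gradient flow from Gaussian initialization of small scale $\epsilon$. The teacher is any permutation automaton, a class that includes parity, modular addition and multiplication in every finite group. At every width above $\mathrm{poly}(1/\epsilon)$, training fits the data in time $O(\log(1/\epsilon))$, allocates one direction to each state of the teacher, and learns exactly the transitions that the data exercise. The learned network is accurate up to lengths polynomial in $1/\epsilon$.

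This yields sharp conditions for extrapolation. If labels reveal the state, it is necessary and sufficient that every transition occurs in the data. If labels are single accept/reject bits and the alphabet is closed under inversion, words shorter than twice the number of hidden states suffice, and this bound is attained. Minimum-norm interpolation can fail on the same data.

## 1 Introduction

RNNs are usually trained on short sequences and deployed on long ones. When the state dimension is large, the training loss does not determine what happens beyond the training length. Any success there is due to the training algorithm, and is known as *implicit extrapolation*.

Cohen-Karlik et al. (2023) proposed that gradient descent from near-zero initialization learns a low-dimensional state space, even when the task requires long-term memory. They proved that a student of any width extrapolates once the training length exceeds twice the teacher's dimension. Their theorem has four restrictions:

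1. The network is linear and time-invariant.
2. Its transition matrix is symmetric.
3. Its input and output weights are initialized to be equal.
4. Convergence to zero loss is assumed.

Their experiments suggest that the phenomenon is much broader, and they pose the extension to non-linear RNNs as an open direction.

We prove implicit extrapolation without these four restrictions. We study second-order RNNs (Giles et al., 1992), in which each input letter selects a transition matrix, and teachers that are permutation automata. These teachers never forget, since two runs in different states stay in different states. They are a standard benchmark for state tracking, and include the $\mathsf{NC}^1$-complete word problem of $S_5$ (Barrington, 1989).

Our main result, Theorem 3, identifies the network that gradient flow produces. Up to a small error, it is the part of the teacher's automaton that the data exercise, with one orthogonal direction per state. We use no penalty, injected noise, curriculum or constraint on the weights. The result covers hidden states: a student told only whether short products of transpositions equal the identity constructs all $120$ states of $S_5$.

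The mechanism differs from the moment matching of Cohen-Karlik et al. At large width, a Gaussian initialization is compatible with a splitting of the state space into one orthogonal sector per teacher state, and gradient flow preserves this splitting. Each sector still has room for many solutions that do not extrapolate. However, a sector grows according to a linear equation with a non-negative irreducible coefficient matrix. The Perron–Frobenius theorem then leaves just one macroscopic direction in it.

## 2 Related Work

Implicit extrapolation in linear RNNs was analyzed by Emami et al. (2021) and Cohen-Karlik et al. (2022; 2023). Slutzky et al. (2025) showed that in diagonal state space models it can be destroyed by correctly labeled examples. Kamber and Parhi (2026) study its dependence on the learning rate. Katzhendler et al. (2026) characterize limit directions of linear state space models, assuming interpolation and directional convergence. Hardt et al. (2018) prove convergence of projected gradient descent for a class of linear systems. In all of these, the recurrence does not depend on the input.

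Input-dependent transitions are central to the expressivity of modern recurrent models (Merrill et al., 2024; Grazzi et al., 2025). Ebrahimi and Memisevic (2025) show empirically that the model studied here, with linear activation, can learn automata from lengths at most $10$ and succeed at length $500$. It can be learned provably by spectral methods (Rabusseau et al., 2019), which does not address the bias of gradient training. For gradient training, Merrill and Tsilivis (2022) report evidence of state merging, and van Rossem and Saxe (2025) explain it with an approximate local model. Marchetti et al. (2026) analyze group composition in two-layer networks and construct efficient recurrent solutions, leaving the recurrent training dynamics open. We know of no earlier proof that unregularized gradient flow on a randomly initialized, overparameterized RNN recovers an automaton with hidden states.

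Our proof borrows several ideas:

- Incremental learning from small initialization is well studied in feed-forward models (Li et al., 2021; Jacot et al., 2021; Pesme and Flammarion, 2023).
- Linear networks with one loss term per path in a graph appear in Saxe et al. (2022).
- The infinite-width model is the Fock representation of free probability (Voiculescu, 1991). We compare it with finite width by Gaussian conditioning, as in Bolthausen (2014).
- The Lyapunov function in Appendix B.3 comes from reaction network theory (Horn and Jackson, 1972).

The way sectors identify words resembles the inference of reversible languages (Angluin, 1982) and graph folding (Stallings, 1983).

## 3 Second-Order Recurrent Neural Networks

**Teacher.** Let $\Sigma$ be a finite alphabet. A permutation automaton has a set $Q$ of $\hat d$ states, a start state $q_0$, and a permutation $q\mapsto q\cdot a$ for each $a\in\Sigma$. We assume every state is reachable. Given a set $O\subseteq Q$ of observed states, the label of a word $w$ is the vector $\hat f(w)\in\mathbb R^O$ with entries $\hat f_o(w)=\mathbb 1[q_0\cdot w=o]$.

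**Student.** The parameters are $\Theta=((\mathbf A_a)_{a\in\Sigma},\mathbf B,\mathbf C)$, with $\mathbf A_a\in\mathbb R^{d\times d}$, $\mathbf B\in\mathbb R^d$ and $\mathbf C\in\mathbb R^{O\times d}$. The state and output are

$$h(\varnothing)=\mathbf B,\qquad h(wa)=\phi(\mathbf A_a h(w)),\qquad f(w)=\mathbf C h(w).$$

The activation $\phi$ acts entrywise. It is $C^2$ with bounded first and second derivatives, and satisfies $\phi(0)=0$ and $\phi'(0)=1$. Examples are the identity and $\tanh$. We write $\|\Theta\|$ for the largest operator norm of a parameter, $\|\Theta\|_F$ for the Euclidean norm of all entries, and $|\cdot|$ for the Euclidean norm of a vector.

**Training.** Given a finite set of words $\mathcal D$ and weights $\pi_w>0$, the loss is

$$\mathcal L(\Theta)=\tfrac12\sum_{w\in\mathcal D}\pi_w\,|f(w)-\hat f(w)|^2 .$$

Gradient Flow (GF) is $\dot\Theta=-\nabla\mathcal L(\Theta)$. All entries of $\Theta(0)$ are independent $\mathcal N(0,\epsilon^2/d)$. We treat two settings.

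- **Tracking.** Here $O=Q$, and $\mathcal D$ is any non-empty finite set closed under taking prefixes. This is per-step supervision on an arbitrary collection of sequences.
- **Recognition.** Here $O=\{q_0\}$, so labels are single bits and the other states are hidden. Every letter has an inverse letter, meaning one that acts as the inverse permutation. The set $\mathcal D$ consists of all words of length less than $k$, where $k\ge1$.

**Definition 1.** The student *$\delta$-extrapolates* if $|f(w)-\hat f(w)|\le\delta$ for all words of length at most $1/\delta$.

Zero loss does not imply extrapolation, and neither does zero loss together with minimal norm.

**Proposition 2.** *Consider tracking of addition modulo a prime $p\ge7$, with $\Sigma=Q=\mathbb Z_p$, $\phi=\mathrm{id}$, and $\mathcal D$ the words of length at most two. There is $\delta_0>0$ such that, for every $d\ge2p+1$, zero loss is attainable and no zero of $\mathcal L$ with minimal $\|\cdot\|_F$ $\delta_0$-extrapolates.*

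*Proof sketch (complete proof in Appendix A).* Using separate states for each time step costs about $4p$ in squared norm. Extrapolation costs at least $p(p-1)$. ∎

Call $w\in\mathcal D$ *positive* if $q_0\cdot w\in O$. A transition $(q,a)$ is *seen* if the run of some positive word uses it. Let $Q_{\mathcal D}$ be the set of states on such runs. Put $\hat f_{\mathcal D}(w)=\hat f(w)$ if the run of $w$ uses only seen transitions, and $\hat f_{\mathcal D}(w)=0$ otherwise.

For orthonormal vectors $(u_q)_{q\in Q_{\mathcal D}}$ and scalars $g_q>0$, let $\Theta[g,u]$ denote the parameters

$$\mathbf A_a=\sum_{q:\,(q,a)\text{ seen}}\frac{g_{q\cdot a}}{g_q}\,u_{q\cdot a}u_q^\top,\qquad \mathbf B=g_{q_0}u_{q_0},\qquad \mathbf C_o=\frac{u_o^\top}{g_o},$$

where rows $\mathbf C_o$ with $o\notin Q_{\mathcal D}$ are zero. With linear activation, this network has state $h^*(w)=g_{q_0\cdot w}u_{q_0\cdot w}$ if the run of $w$ uses only seen transitions, and $h^*(w)=0$ otherwise. It therefore computes $\hat f_{\mathcal D}$.

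## 4 Theoretical Analysis

Section 4.1 identifies the solution that GF finds. Section 4.2 deduces exactly which data lead to extrapolation.

### 4.1 Small Initialization Leads to the Teacher's Automaton

**Theorem 3.** *In either setting there are $c,K,\epsilon_0>0$, depending only on the teacher, $\mathcal D$, $\pi$ and $\phi$, with the following property. Let $\epsilon\le\epsilon_0$ and $d\ge\epsilon^{-K}$. With probability at least $1-\epsilon$, there are orthonormal vectors $u_q$ and scalars $g_q\in[1/K,K]$ such that, at every time $t\in[K\log(1/\epsilon),\,\epsilon^{-c}]$,*

$$\|\Theta(t)-\Theta[g,u]\|\le\epsilon^c,$$

*and for every word $w$ of length at most $\epsilon^{-c}$,*

$$|h(w)-h^*(w)|\le\epsilon^c,\qquad |f(w)-\hat f_{\mathcal D}(w)|\le\epsilon^c .$$

*If $\phi=\mathrm{id}$, these bounds hold for all $t\ge K\log(1/\epsilon)$, and $\Theta(t)$ converges to a zero of $\mathcal L$.*

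There is no upper bound on $d$, and the training set does not grow with the width, accuracy or horizon. The choice $\epsilon=d^{-1/K}$ gives a horizon polynomial in the width.

The proof passes through an infinite-width model. Let $\Sigma^\dagger$ consist of formal copies $a^\dagger$ of the letters, with $(a^\dagger)^\dagger=a$. Let $\mathcal U$ be the set of strings $\alpha_j\cdots\alpha_1r$ with $j\ge0$, $\alpha_i\in\Sigma\cup\Sigma^\dagger$, and root $r\in\{\mathrm{in}\}\cup O$. On $H=\ell^2(\mathcal U)$, with standard basis $(\mathbf e_\omega)$, define

$$F_\alpha\mathbf e_\omega=\mathbf e_{\alpha\omega}+\begin{cases}\mathbf e_{\omega'}&\text{if }\omega=\alpha^\dagger\omega',\\0&\text{otherwise.}\end{cases}$$

Then $F_{\alpha^\dagger}=F_\alpha^\top$ and $\|F_\alpha\|\le2$. The *free flow* $\theta(t)$ is GF with state space $H$ and $\phi=\mathrm{id}$, started from $\mathbf A_a=\epsilon F_a$, $\mathbf B=\epsilon\mathbf e_{\mathrm{in}}$ and $\mathbf C_o=\epsilon\mathbf e_o^\top$.

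Assign a teacher state to each string by

$$[\mathrm{in}]=q_0,\qquad[o]=o,\qquad[a\omega]=[\omega]\cdot a,\qquad[a^\dagger\omega]=[\omega]\cdot a^{-1}.$$

The *sector* $H_q$ is the closed span of the $\mathbf e_\omega$ with $[\omega]=q$. Parameters are *graded* if $\mathbf A_aH_q\subseteq H_{q\cdot a}$, $\mathbf B\in H_{q_0}$ and $\mathbf C_o^\top\in H_o$. The sectors depend on the teacher's transitions, but the initialization does not.

**Lemma 4.** *The free flow is graded at all times.*

*Proof.* The initialization is graded by construction. At a graded point, $h(w)\in H_{q_0\cdot w}$. So the residual on $w$ vanishes outside coordinate $q_0\cdot w$, and vanishes entirely if $q_0\cdot w\notin O$. Since letters are permutations, $\mathbf A_a^\top H_{q\cdot a}\subseteq H_q$. Backpropagated vectors therefore retrace the sectors of the run, and the gradient is graded. ∎

**Lemma 5.** *There is $K_1$ such that, for every $\epsilon<1/K_1$, there are a time $T\le K_1\log(1/\epsilon)$, unit vectors $n_q\in H_q$ and scalars $g_q\in[1/K_1,K_1]$ with*

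$$\sup_{t\le T}\|\theta(t)\|\le K_1,\qquad\|\theta(T)-\Theta[g,n]\|\le\epsilon^{1/K_1}.$$

*Proof sketch (complete proof in Appendices B.2–B.4).* The flow visits a sequence of saddles. At each, a set $S$ of states has been learned, and every positive word whose run stays in $S$ is fitted. A state visited by a one-step detour from $S$ grows exponentially. Its growth matrix is non-negative and irreducible, so its second singular value is still $\epsilon^{\Omega(1)}$ when the first reaches order one. The flow then follows a scalar system with non-negative weights, which converges to the next saddle. There are at most $\hat d$ rounds. ∎

**Lemma 6.** *There is $K_2$ such that the following holds for small $\epsilon$, all $d\ge\epsilon^{-K_2}$, and $T,g$ as in Lemma 5. With probability at least $1-\epsilon$, there are orthonormal $u_q\in\mathbb R^d$ with $\|u_q\|_\infty\le\epsilon$ and $\|\Theta(T)-\Theta[g,u]\|\le K_2\epsilon^{1/K_1}$.*

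*Proof sketch (complete proof in Appendix B.5).* Up to time $T$, the free flow essentially involves only strings of length $O(\log(1/\epsilon))$. On these, Gaussian matrices imitate the $F_a$. The corresponding vectors are spread over all coordinates, so $\phi$ acts almost linearly on them. ∎

**Lemma 7.** *Suppose $\|\Theta-\Theta[g,u]\|\le\delta$, $\|u_q\|_\infty\le\delta$ and $g_q\in[1/K_1,K_1]$, with $\delta$ small. With constants independent of $d$:*

1. *$|h(w)-h^*(w)|=O(\delta(1+|w|))$ for all words of length $|w|\le\delta^{-1/3}$.*
2. *GF started at $\Theta$ moves by $O(\delta^{1/2})$ in time $1/\delta$.*
3. *If $\phi=\mathrm{id}$, it converges to a zero of $\mathcal L$ and moves by $O(\delta^\beta)$ in total, for a constant $\beta>0$.*

*Proof sketch (complete proof in Appendix B.6).* Products of the transition matrices of $\Theta[g,u]$ are uniformly bounded, so errors accumulate additively. The other claims follow from energy dissipation and a width-independent Łojasiewicz inequality. ∎

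*Proof of Theorem 3.* By Lemma 6, Lemma 7 applies to $\Theta(T)$ with $\delta=K_2\epsilon^{1/K_1}$. By items 2 and 3, $\Theta(t)$ stays within $\delta'=O(\delta^{\min(\beta,1/2)})$ of $\Theta[g,u]$. This holds on $[T,T+1/\delta]$ in general, and on $[T,\infty)$ if $\phi=\mathrm{id}$. Apply item 1 with $\delta'$, and take $c$ small and $K$ large. ∎

### 4.2 Extrapolation Has a Sharp Threshold in the Data

The following statements hold on the event, and at the times, of Theorem 3.

**Corollary 8 (tracking).** *If every transition occurs in $\mathcal D$, the student $\epsilon^c$-extrapolates. Otherwise it has error at least $1-\epsilon^c$ on a word of length at most $\hat d$. In particular, a single suitable training sequence of length $|\Sigma|\hat d$ suffices.*

*Proof.* If all transitions are seen, then $\hat f_{\mathcal D}=\hat f$. If $(q,a)$ is unseen, take a shortest word reaching $q$ and append $a$. For the last claim, the transition graph is connected with equal in- and out-degrees, so it has an Eulerian circuit. ∎

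GF thus extrapolates on the data of Proposition 2, so its bias is not Euclidean norm minimization. Razin and Cohen (2020) reached a similar conclusion for matrix factorization.

Let $\rho(q)$ be the length of a shortest word leading from $q_0$ to $q$.

**Corollary 9 (recognition).** *Let $k^*=2+\max_{q,a}\big(\rho(q)+\rho(q\cdot a)\big)$. If $k\ge k^*$, the student $\epsilon^c$-extrapolates. Otherwise it has error at least $1-\epsilon^c$ on a word shorter than $2\hat d$. We always have $k^*\le2\hat d$, and for every $\hat d$ some teacher attains equality.*

*Proof.* Because letters have inverses, a shortest accepted word using $(q,a)$ has length $\rho(q)+1+\rho(q\cdot a)$. The transition is seen exactly when this is less than $k$. Also $\rho\le\hat d-1$. For equality, let two involutions swap alternate adjacent pairs of a path starting at $q_0$. One of them fixes the far endpoint. ∎

The worst-case threshold is twice the teacher's dimension, as in the linear theory. It can be much smaller for a given teacher. For $S_5$ with transpositions as letters, $\hat d=120$ and $k^*=9$.

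## 5 Conclusion

We proved that unregularized GF from small Gaussian initialization turns a wide second-order RNN into the permutation automaton exercised by its data. The theorem gives convergence, a low-dimensional state space and extrapolation together, on tasks with unbounded memory.

The result has limits:

- Its constants come from a compactness argument, so we do not bound their dependence on $\hat d$.
- The activation operates in its nearly linear range. The essential non-linearity is the interaction between input and state.
- The grading requires letters to be permutations and distinct observed states to have distinct outputs. Automata with resets are therefore not covered, nor are the general symmetric linear teachers of Cohen-Karlik et al. (2023).

Extending the analysis to irreversible automata and to gated architectures remains open.

## Appendix A: Failure of Minimum-Norm Interpolation

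*Proof of Proposition 2.* Take orthonormal vectors $z$, $z'_q$ and $z''_q$ for $q\in\mathbb Z_p$. Set

$$\mathbf B=\sqrt p\,z,\qquad \mathbf A_a=z'_az^\top+p^{-1/2}\sum_qz''_{q+a}(z'_q)^\top,\qquad \mathbf C_o^\top=p^{-1/2}\big(\mathbb 1[o=0]z+z'_o\big)+z''_o .$$

This network has zero loss and squared norm $4p+1+1/p$.

Compressing an interpolant to the span of $\{h(w):w\in\mathcal D\}$ preserves its loss. It also lowers the norm, unless the interpolant is already supported on that span. Up to isometry and zero padding, every minimum-norm interpolant therefore lies in the compact ball $\|\Theta\|_F^2\le4p+2$ of width $|\mathcal D|$.

If this ball contained a $\delta$-extrapolating point for every $\delta$, it would contain a point with $f=\hat f$. For $a\ne0$ we would have $\mathbf C_0\mathbf A_a^i\mathbf B=\mathbb 1[p\mid i]$ for all $i$. Every $p$-th root of unity would then be an eigenvalue of $\mathbf A_a$, and Schur's inequality would give $\|\Theta\|_F^2\ge p(p-1)>4p+2$. ∎

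## Appendix B: Deferred Proofs

The letter $C$ denotes constants independent of $\epsilon$ and $d$. Differential inequalities for norms hold almost everywhere. On $H$, the norm $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

### B.1 Auxiliary Facts

**Smoothness.** For $w=a_1\cdots a_l$, with states $h_0,\dots,h_l$, put

$$D_i=\operatorname{diag}\phi'(\mathbf A_{a_i}h_{i-1}),\qquad b_l=\mathbf C^\top(f(w)-\hat f(w)),\qquad b_{i-1}=\mathbf A_{a_i}^\top D_ib_i .$$

Up to the factor $\pi_w$, the word contributes $D_ib_ih_{i-1}^\top$ to the gradient in $\mathbf A_{a_i}$, $b_0$ to that in $\mathbf B$, and $(f(w)-\hat f(w))h_l^\top$ to that in $\mathbf C$. Hence for every $R$ there is $\Lambda$, independent of $d$, such that

$$\|\nabla\mathcal L(\Theta)\|_F\le\Lambda,\qquad\|\nabla\mathcal L(\Theta)-\nabla\mathcal L(\Theta')\|_F\le\Lambda\|\Theta-\Theta'\|\tag{1}$$

whenever $\|\Theta\|,\|\Theta'\|\le R$. The same holds on $H$. Energy dissipation and Cauchy–Schwarz give

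$$\|\Theta(t')-\Theta(t)\|_F\le\sqrt{(t'-t)\,\mathcal L(\Theta(t))}\qquad(t'\ge t),\tag{2}$$

so all flows exist for all positive times.

**Linear equations with a spectral gap.** Let $M^*$ be self-adjoint, with a unit eigenvector $v$ of eigenvalue $\lambda>0$. Suppose $M^*\le\lambda-\gamma$ on $v^\perp$, where $\gamma>0$. Let $M(t)$ be self-adjoint with $\|M(t)-M^*\|\le\delta(t)$, and let $\dot y=My$ with $\langle v,y\rangle>0$. Write $\vartheta$ for the tangent of the angle between $y$ and $v$. Differentiating the components of $y$ along and orthogonal to $v$ gives

$$\dot\vartheta\le-\gamma\vartheta+\delta(1+\vartheta)^2,\qquad\tfrac{d}{dt}\log|y|=\lambda+O(\vartheta+\delta).\tag{3}$$

Suppose further that $\dot U=MU$ and $y=Un$ for a fixed vector $n$. Write $U=y\,r^\top+Z$ with $r=U^\top y/|y|^2$. Differentiation gives $\dot r=2Z^\top My/|y|^2$. For fixed $b$, the vector $z=Zb$ is orthogonal to $y$ and satisfies $\langle z,\dot z\rangle=\langle z,Mz\rangle$. Consequently,

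$$|\dot r|\le2\|M\|\,\frac{\|Z\|}{|y|},\qquad\tfrac{d}{dt}\|Z\|\le\big(\lambda-\gamma+O(\vartheta+\delta)\big)\|Z\|.\tag{4}$$

### B.2 Training Walks

Form a directed graph on $Q$ with one edge $q\to q\cdot a$ for each transition. Add an edge from a source to $q_0$, and an edge from each $o\in O$ to a sink. Each positive word gives a *training walk* $P$ from source to sink, with weight $\pi_P$. A *step* is one occurrence of an edge in a walk.

For $S\subseteq Q$, let $\mathcal P(S)$ be the set of training walks whose states all lie in $S$, and let $E(S)$ be the set of edges they use. Call $S$ *admissible* if these walks visit every state of $S$. Both $\varnothing$ and $Q_{\mathcal D}$ are admissible.

For $q\notin S$, a *detour through $q$* is a training walk that visits $q$ exactly once and no other state outside $S$. Let $\partial S$ be the set of states that have a detour. A detour is *simple* if all its steps, except the two at $q$, lie in $E(S)$. An in-edge and an out-edge of $q$ are *linked* if they lie on a common simple detour. This defines the bipartite *link graph* of $q$.

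For real edge weights $x$, let $x^P$ be the product of the weights along $P$. Call $x$ *$S$-clean* if it is positive on $E(S)$, zero elsewhere, and satisfies $x^P=1$ for all $P\in\mathcal P(S)$.

**Lemma 10.** *Let $S$ be admissible.*

- *(a) If $S\ne Q_{\mathcal D}$, then $\partial S\neq\varnothing$.*
- *(b) For $q\in\partial S$, the link graph has exactly one component that contains a link.*
- *(c) Let $E_0\subsetneq E(S)$ be the edge set of a family of training walks that visits all of $S$. Then some walk in $\mathcal P(S)$ has exactly one step outside $E_0$.*
- *(d) If $x$ is $Q_{\mathcal D}$-clean, then $x_e=g_{\mathrm{head}(e)}/g_{\mathrm{tail}(e)}$ on $E(Q_{\mathcal D})$. Here $g$ is positive, depends continuously on $x$, and equals $1$ at the source and sink.*

*Proof for tracking.* Cutting a training walk at any state and appending that state's sink edge gives another training walk.

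(a) Cut a walk that leaves $S$ at its first state outside $S$.

(b) Cut a detour at $q$. The result is simple, as cutting one step earlier shows. So the sink edge of $q$ is linked to every in-edge that lies on a detour.

(c) If the sink edge of some $p\in S$ is outside $E_0$, cut a walk of the family at $p$. Otherwise take a walk of $\mathcal P(S)$ that leaves $E_0$, and cut it just after it first does so.

*Proof for recognition.* If $S=\varnothing$, the only detour is the empty word and (a)–(c) are immediate. Otherwise, let $\rho_S(p)$ be the distance from $q_0$ to $p$ within $S$. By inverse letters, it equals the distance back. Admissibility gives $2\rho_S(p)<k$, so all such shortest paths lie in $E(S)$.

(a) We have $Q_{\mathcal D}=\{q:2\rho(q)<k\}$. Choose $q\in Q_{\mathcal D}\setminus S$ with $\rho(q)$ minimal. Follow a shortest path to $q$ and retrace it.

(b) An in-edge from $p\in S$ and an out-edge to $p'\in S$ are linked exactly when $\rho_S(p)+\rho_S(p')+2<k$. Every detour supplies such a pair. An in-edge minimizing $\rho_S(p)$ is linked to every non-isolated out-edge, which proves connectivity.

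(c) Suppose there is no such walk. Let $\alpha(p)$ and $\beta(p)$ be the distances from $q_0$ to $p$ and from $p$ to $q_0$ along $E_0$. Then $\alpha(p)+\beta(p)<k$. By our supposition, every transition $p\to p'$ within $S$ with $\alpha(p)+1+\beta(p')<k$ lies in $E_0$.

A transition within $S$ with $\alpha(p)+1<\alpha(p')$ would therefore lie in $E_0$, contradicting the definition of $\alpha$. Hence $\alpha\le\rho_S$, and likewise $\beta\le\rho_S$. Every transition in $E(S)$ satisfies $\rho_S(p)+1+\rho_S(p')<k$, so it lies in $E_0$. The source and sink edges do too, which contradicts $E_0\ne E(S)$.

*Proof of (d).* Let $R_q$ be a shortest path from $q$ to the sink, and put $g_q=1/x^{R_q}$. For a seen transition $e:q\to q'$, there is a path $P_1$ from the source such that $P_1R_q$ and $P_1eR_{q'}$ are both training walks. In tracking, take a prefix of a walk that uses $e$. In recognition, take a shortest path. Then $x^{P_1}=g_q$ and $x_e=g_{q'}/g_q$. Sink edges satisfy the formula by definition, and the empty word gives it for the source edge. ∎

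### B.3 The Rank-One Flow

Attach the space $\mathbb R$ to the source and the sink. A graded parameter $\theta$ is then a family of operators $W_e:H_{\mathrm{tail}(e)}\to H_{\mathrm{head}(e)}$, with $\|\theta\|=\max_e\|W_e\|$. Writing $W^P$ for the composition along $P$, the loss is

$$\mathcal L=\tfrac12\sum_P\pi_P(1-W^P)^2 .$$

Given unit vectors $n_q\in H_q$, with $n=1$ at the source and sink, let $\theta[x,n]$ be the point $W_e=x_e\,n_{\mathrm{head}(e)}n_{\mathrm{tail}(e)}^\top$. For fixed $n$, these points form an invariant set. On it, $x$ follows the gradient flow of $\ell(x)=\frac12\sum_P\pi_P(1-x^P)^2$.

Let $\ell_S$ be this sum restricted to $\mathcal P(S)$. A walk outside $\mathcal P(S)$ has at least two steps outside $E(S)$. So $\mathbb R^{E(S)}$ is invariant, and the flow on it is that of $\ell_S$.

**Lemma 11.** *Let $S$ be admissible.*

- *(a) On compact subsets of $(0,\infty)^{E(S)}$, we have $|\nabla\ell_S|\ge\sqrt{\ell_S}/C$, and the distance to an $S$-clean point is at most $C\sqrt{\ell_S}$.*
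- *(b) Suppose $x(0)\in[0,\infty)^{E(S)}$ is positive on a family of training walks that visits all of $S$. Then the flow stays non-negative and converges to an $S$-clean point.*

*Proof.* (a) Let $N_{Pe}$ count the occurrences of $e$ in $P\in\mathcal P(S)$. Put $\xi=\log x$, and let $\xi^\perp$ be its projection onto $(\ker N)^\perp$. The quantities $|\xi^\perp|$, $|N\xi|$ and $\sqrt{\ell_S}$ are comparable, and $\exp(\xi-\xi^\perp)$ is clean. The gradient bound follows from

$$\sum_e\xi^\perp_e\,x_e\,\partial_e\ell_S=\sum_P\pi_P(x^P-1)x^P\log x^P\ge|N\xi|^2/C .$$

(b) If $x\ge0$ and $x_e=0$, every walk through $e$ has residual $1$, so $\dot x_e\ge0$. Thus the non-negative orthant is invariant. With $0\log0=0$,

$$\frac d{dt}\sum_ex_e^2\big(\log x_e-\tfrac12\big)=2\sum_P\pi_P(1-x^P)x^P\log x^P\le0,$$

so the flow is bounded. Whenever $x_e$ is below a fixed threshold, all walks through $e$ then have $x^P\le1$, and $\dot x_e\ge0$. A weight that is once positive therefore stays bounded away from zero.

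Suppose the edges $E_0$ of the family are positive at all positive times, and $E_0\ne E(S)$. Lemma 10(c) gives a walk with a single step $e$ outside $E_0$. Then $\dot x_e>0$ whenever $x_e=0$, so $x_e$ is also positive at all positive times. Add this walk to the family and repeat.

The flow thus eventually stays in a compact subset of $(0,\infty)^{E(S)}$. By (a), $\ell_S$ decays exponentially. So does $|\dot x|\le C\sqrt{\ell_S}$, which proves convergence. ∎

### B.4 Lemma 5 (One Direction per State)

**The equation of a sector.** A *port* of $q$ is an in-edge or out-edge of $q$, with a loop counted once in each role. Attach to each port the space at the other end of its edge. Define a map $U_q$ from $H_q$ to the direct sum of these spaces by

$$U_qb=\big((W_e^\top b)_{e\text{ in}},\ (W_eb)_{e\text{ out}}\big).$$

The chain rule gives

$$\dot U_q=M_q(\theta)\,U_q,\tag{5}$$

with $M_q$ self-adjoint. Each visit of a training walk $P=P_1ee'P_2$ to $q$, entering by $e$ and leaving by $e'$, contributes to $M_q$ the block

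$$\pi_P(1-W^P)\,(W^{P_2})^\top(W^{P_1})^\top\tag{6}$$

from port $e$ to port $e'$, together with its transpose. The map $M_q$ is Lipschitz on bounded sets.

Suppose $x$ vanishes on all edges at $q$. Then $M_q(\theta[x,n])=\iota_qm_q(x)\iota_q^\top$. Here the isometry $\iota_q$ sends the coordinate vector of a port to the vector $n_p$ at its other end. The finite symmetric matrix $m_q(x)$ has entries $\sum\pi_Px^{P_1}x^{P_2}$.

If $x$ is $S$-clean and $q\notin S$, then $m_q(x)$ is non-negative, and its non-zero entries are exactly the links. For $q\in\partial S$, Lemma 10(b) and the Perron–Frobenius theorem show that its top eigenvalue $\lambda_q>0$ is simple. The unit eigenvector $v_q$ is positive on the non-isolated ports and zero elsewhere. Put $\bar v_q=\iota_qv_q$.

**The induction.** Fix a sequence $\epsilon\to0$. Limits and $o(1)$ refer to this sequence, and we pass to subsequences freely. Let $\sigma(U)$ be the operator-norm distance from $U$ to the operators of rank at most one.

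Say that the flow *reaches* an admissible set $S$ if there exist

- times $t_0=O(\log(1/\epsilon))$ with $\sup_{t\le t_0}\|\theta(t)\|=O(1)$,
- entrywise non-negative unit vectors $n_q\in H_q$, which may depend on $\epsilon$,
- an $S$-clean $x$ and a constant $c\in(0,1)$, both independent of $\epsilon$,

such that the following hold at time $t_0$:

- **(H1)** $\|\theta-\theta[x,n]\|\to0$.
- **(H2)** For $q\in S$: $\sigma(U_q)\le\epsilon^c$.
- **(H3)** For $q\in\partial S$: $\|U_q\|\ge\epsilon$, $\ U_q/\|U_q\|-\bar v_qn_q^\top\to0$, and $\sigma(U_q)\le\epsilon^{c-o(1)}\|U_q\|^{1-c}$.
- **(H4)** For all other $q$: $U_q=U_q(0)+o(\epsilon)$.

Decreasing $c$ preserves these conditions. The next lemma describes the time spent near a saddle.

**Lemma 12.** *Suppose the flow reaches $S\neq Q_{\mathcal D}$, and put $\mu(t)=\max_{q\notin S}\|U_q(t)\|$. There are $\kappa,C>0$ such that the following holds for every sufficiently small fixed $\eta>0$, after possibly decreasing $c$. The first time $t_1\ge t_0$ with $\mu(t_1)=\eta$ satisfies $t_1=O(\log(1/\epsilon))$ and $t_1-t_0\to\infty$. Uniformly on $[t_0,t_1]$:*

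1. *$\mu(t)\le C\eta e^{-\kappa(t_1-t)}$ and $\|\theta(t)-\theta[x,n]\|\le C\mu(t)+o(1)$.*
2. *For $q\in S$: $U_q(\mathrm{Id}-n_qn_q^\top)\to0$ and $\sigma(U_q)\le3\epsilon^c$.*
3. *For $q\in\partial S$, the bound on $\sigma(U_q)$ in (H3) persists. The vector $y_q=U_qn_q$ satisfies $|y_q|\ge\epsilon/2$ and*
$$U_q=y_qn_q^\top+o(|y_q|),\qquad\Big|\frac{y_q}{|y_q|}-\bar v_q\Big|\le C\mu+o(1),\qquad\Big|\frac d{dt}\log|y_q|-\lambda_q\Big|\le C\eta .$$
4. *For all other $q$: $\|U_q(t)-U_q(0)\|\le\epsilon\,(C\mu(t)+o(1))$.*

*Proof.* By (H1) and (H2), each $p\in S$ has a unit vector $\tilde n_p=n_p+o(1)$ in $H_p$ such that

$$\zeta(t):=\max_{p\in S}\|U_p(t)(\mathrm{Id}-\tilde n_p\tilde n_p^\top)\|$$

satisfies $\zeta(t_0)\le2\epsilon^c$. Fix a small $\delta_0$ and a large $K$, depending on $x$ but not on $\eta$. Work on the maximal interval starting at $t_0$, of length at most $K\log(1/\epsilon)$, on which

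$$\mu\le\eta,\qquad\|\theta-\theta[x,n]\|\le\delta_0,\qquad\zeta\le\epsilon^{c/2},\qquad\|U_q\|\le2\|U_q(0)\|\ \ (q\notin S\cup\partial S).$$

*States in $\partial S$.* Apply (3) and (4) with $M^*=\iota_qm_q(x)\iota_q^\top$, whose gap we call $\gamma_q$. The angle starts at $o(1)$ and stays $O(\delta_0)$. Hence $|y_q|$ grows at rate at least $\kappa:=\frac12\min_{q\in\partial S}\lambda_q$.

The ratio $\|Z\|/|y_q|$ starts at $o(1)$ and decays at rate at least $\gamma_q/2$. So $r=n_q+o(1)$ throughout, and $U_q=y_qn_q^\top+o(|y_q|)$. At $t_0$ we have $|y_q|\sim\|U_q\|$, which implies $\|Z\|\le3\sigma(U_q)$. For small $c$, the product $\|Z\|\,|y_q|^{c-1}$ is non-increasing. Since $\sigma(U_q)\le\|Z\|$, the bound in (H3) persists.

Because $\partial S\ne\varnothing$ and $|y_q|\ge\epsilon/2$, the quantity $\mu$ is comparable to $\max_{q\in\partial S}|y_q|$. Therefore

$$\mu(t')\le C\mu(t)e^{-\kappa(t-t')}\quad(t'\le t),\qquad\int_{t_0}^t\mu\le C\mu(t).\tag{7}$$

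*States outside $S\cup\partial S$.* Every walk through such a state $q$ makes a second visit outside $S$. In (6), a step adjacent to that visit lies in $P_1$ or $P_2$. So $\|M_q\|\le C\mu$, and item 4 follows from (5), (7) and (H4).

*States in $S$.* For $e\in E(S)$, put $\tilde x_e=\tilde n_{\mathrm{head}(e)}^\top W_e\tilde n_{\mathrm{tail}(e)}$. Then $W_e$ is within $O(\zeta)$ of the corresponding rank-one operator. Hence $\dot{\tilde x}=-\nabla\ell_S(\tilde x)+O(\zeta+\mu)$. Since $\tilde x$ stays near $x$, Lemma 11(a) gives

$$\tfrac d{dt}\sqrt{\ell_S(\tilde x)}\le-\sqrt{\ell_S(\tilde x)}/C+C(\zeta+\mu).\tag{8}$$

In (6), walks within $S$ have residual $O(\sqrt{\ell_S}+\zeta)$, and the other walks contribute $O(\mu)$. Integrating (8), and using (7) and $\int\zeta=o(1)$, we obtain

$$\int_{t_0}^t\|M_p\|\le C\int_{t_0}^t\big(\sqrt{\ell_S}+\zeta+\mu\big)\le C\mu(t)+o(1)\qquad(p\in S).$$

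The propagator of (5) for $p$ is thus within $C\mu(t)+o(1)$ of the identity. This gives $\zeta\le3\epsilon^c$ and item 2. It also gives the second bound of item 1, because edges with no endpoint in $S$ have norm at most $\mu$.

*Conclusion.* For small $\eta$, we have strictly improved the last three conditions defining the interval. Since $\mu\ge\frac\epsilon2e^{\kappa(t-t_0)}$ and $K$ is large, the interval ends with $\mu=\eta$. We have $t_1-t_0\to\infty$ because $\mu(t_0)\to0$ and the $M_q$ are bounded. Item 1 now follows from (7). Applying (3) again with $\delta=C\mu+o(1)$ gives the last two bounds of item 3. ∎

The next lemma describes the passage to the following saddle. Several states may be learned simultaneously.

**Lemma 13.** *The flow reaches $\varnothing$. If it reaches $S\ne Q_{\mathcal D}$, then along a subsequence it reaches an admissible $S'\supsetneq S$.*

*Proof.* We prove the second claim first. Apply Lemma 12, with $\eta$ small enough that $2C\eta<\kappa$ for the constants below.

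*Step 1: a limiting rank-one trajectory.* At time $t_1$, we have $U_q(\mathrm{Id}-n_qn_q^\top)\to0$ for every $q$. Along a subsequence, $\theta(t_1)-\theta[x(0),n]\to0$ for some fixed vector $x(0)$. Let $x(s)$ be the scalar flow through it. By (1),

$$\theta(t_1+s)-\theta[x(s),n]\to0$$

locally uniformly in $s$. By item 1 of Lemma 12, $x(s)$ exists for all $s\le0$ and satisfies $|x(s)-x|\le C\eta e^{\kappa s}$ there.

Let $J$ be the set of states outside $S$ at which some edge has $x_e(0)\ne0$. Then $\varnothing\ne J\subseteq\partial S$, and $S'=S\cup J$ is admissible. By (5), edges at states outside $S'$ vanish for all $s$. Any other edge outside $E(S')$ lies only on walks that leave $S'$. It therefore has zero derivative and limit zero at $-\infty$. Hence $x(s)$ is supported on $E(S')$.

*Step 2: this trajectory is non-negative.* Let $E_0$ be the edge set of $\mathcal P(S)$ together with the simple detours through states of $J$. For $q\in J$, item 3 shows that the vector of weights at the ports of $q$ has direction tending to $v_q$ as $s\to-\infty$. So $x(s)$ is positive on $E_0$ for all sufficiently negative $s$.

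Let $\nu(s)$ be the largest negative part of a weight outside $E_0$. Fix $e\notin E_0$ and an occurrence of $e$ in a walk $P$. Its contribution to $\dot x_e$ is $\pi_P(1-x^P)$ times the product of the weights on the other steps. For very negative $s$ we have $0<1-x^P<2$. The contribution can then be negative only if another step has negative weight.

In that case $P$ has at least three steps outside $E(S)$. Indeed, with only two it would be a simple detour, and its two edges outside $E(S)$ would both lie in $E_0$ or both vanish. The contribution is therefore at least $-Ce^{\kappa s}\nu(s)$. Since $x_e(-\infty)=0$,

$$\nu(s)\le C\int_{-\infty}^se^{\kappa s'}\nu(s')\,ds'.$$

As $\nu$ is bounded, this forces $\nu(s)=0$ for all sufficiently negative $s$. By Lemma 11(b), $x(s)\ge0$ for all $s$, and $x(s)$ converges to an $S'$-clean point $x'$.

*Step 3: states that remain unlearned.* Fix $q\notin S'$. Put $m(s)=m_q(x(s))$, and let $\Psi(s,s_0)$ be its propagator. On bounded intervals of $s$, the propagator of (5) is

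$$\mathrm{Id}+\iota_q\big(\Psi(s,s_0)-\mathrm{Id}\big)\iota_q^\top+o(1).\tag{9}$$

Let $I$ be the set of non-isolated ports in the link graph of $q$ relative to $S'$. The matrix $m(s)$ is non-negative, is supported on $I\times I$, and converges to $m_q(x')$.

Suppose $q\in\partial S'$, with new Perron vector $v'_q$. Then every non-zero, non-negative solution of $\dot y=m(s)y$ supported on $I$ satisfies

$$|y(s)|\to\infty,\qquad y(s)/|y(s)|\to v'_q\qquad(s\to\infty).\tag{10}$$

Indeed, $v'_q$ is positive on $I$, so $\vartheta$ is bounded, and (3) applies with $\delta(s)\to0$. There are two cases.

*Case $q\in\partial S\setminus J$.* Then $q\in\partial S'$, and $v_q$ is supported on $I$. Put $\hat y(s)=y_q(t_1+s)/|y_q(t_1)|$ and fix $s_0<0$. By Lemma 12,

$$\hat y(s_0)=|\hat y(s_0)|\big(\bar v_q+O(e^{\kappa s_0})+o(1)\big),\qquad|\hat y(s_0)|\le e^{(\lambda_q-C\eta)s_0}.$$

The propagator from $t_1+s_0$ to $t_1$ has norm at most $e^{(\lambda_q+C\eta)|s_0|}$. By (9), it maps $\bar v_q$ to within $o(1)$ of the cone $\iota_q[0,\infty)^I$. So $\hat y(0)$ is within $O(e^{(\kappa-2C\eta)s_0})+o(1)$ of that cone.

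Let $s_0\to-\infty$ and pass to a subsequence. We obtain $\hat y(0)=\iota_qy^0+o(1)$ for a unit vector $y^0\in[0,\infty)^I$. Thus

$$U_q(t_1+s)/|y_q(t_1)|=\iota_q\Psi(s,0)y^0\,n_q^\top+o(1).\tag{11}$$

*Case $q\notin S\cup\partial S$.* Here $m(s)=O(e^{\kappa s})$ as $s\to-\infty$, so $\Psi(s):=\Psi(s,-\infty)$ exists. Apply item 4 at time $t_1+s_0$, use (9), and let $s_0\to-\infty$. This gives

$$U_q(t_1+s)=\big(\mathrm{Id}+\iota_q(\Psi(s)-\mathrm{Id})\iota_q^\top\big)U_q(0)+o(\epsilon).\tag{12}$$

If $q\notin\partial S'$, then $\Psi=\mathrm{Id}$. Otherwise apply (10) to the columns of $\Psi$ indexed by $I$, and let $z(s)\in[0,\infty)^I$ list their norms. As $s\to\infty$, we have $|z|\to\infty$ and $\Psi(s)-\mathrm{Id}=v'_qz^\top+o(|z|)$.

Put $b(s)=U_q(0)^\top\iota_qz(s)$. This is a combination, with coefficients $z_i\ge0$, of vectors of the form $\epsilon F_\alpha n_p$ or $\epsilon\mathbf e_r$. Since $n_p\ge0$, each of these is non-negative and has norm at least $\epsilon$. Hence

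$$b(s)\ge0,\qquad|b(s)|\ge\epsilon|z(s)|.\tag{13}$$

The main term of (12) is therefore $(\iota_qv'_q)\,b(s)^\top$, with relative error tending to zero as $s\to\infty$, uniformly in $\epsilon$.

*Step 4: the new hypotheses.* Choose $s_\epsilon\to\infty$ with $s_\epsilon=o(\log(1/\epsilon))$. Let it grow slowly enough that the locally uniform $o(1)$ errors above remain $o(1)$ on $[0,s_\epsilon]$. The new time is $t_1+s_\epsilon$. For $q\in\partial S'\setminus\partial S$, redefine $n_q=b(s_\epsilon)/|b(s_\epsilon)|$. This changes neither $\theta[x',n]$ nor any $\iota_pv'_p$.

Condition (H1) follows from Steps 1 and 2, and (H4) from (12). The first two parts of (H3) follow from (10)–(13).

During the extra time, $\|U_q\|$ and $\sigma(U_q)$ change by factors of at most $e^{O(s_\epsilon)}=\epsilon^{-o(1)}$. So items 2 and 3 of Lemma 12 give (H2), with $c/2$ in place of $c$. They also give the last part of (H3) for $q\in\partial S\setminus J$. For $q\in\partial S'\setminus\partial S$, that part follows from $\sigma(U_q)\le\|U_q\|\le\epsilon^{1-o(1)}$.

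*The first claim.* Take $S'=\varnothing$, $t_1=0$, $x(s)\equiv0$, and any non-negative unit vectors $n_q$. By (1), $\theta(s)\to0$ locally uniformly. So (12) holds for every $q$, with $\Psi(s)=e^{s\,m_q(0)}$. The argument following (12), together with Step 4, applies unchanged. ∎

*Proof of Lemma 5.* By Lemma 13, every sequence $\epsilon\to0$ has a subsequence along which the flow reaches $S=Q_{\mathcal D}$. No training walk leaves this set. The estimates for states in $S$ from Lemma 12 therefore hold with $\mu$ replaced by $0$, up to time $T=t_0+\log(1/\epsilon)$.

They give $\zeta\le3\epsilon^c$, and (8) gives $\sqrt{\ell_S(\tilde x(T))}\le\epsilon^{c'}$ for some $c'>0$. Edges outside $E(S)$ never move, so their norms are at most $2\epsilon$. By Lemmas 11(a) and 10(d), $\theta(T)$ is within a fixed positive power of $\epsilon$ of some $\Theta[g,\tilde n]$, with $g$ bounded above and away from zero.

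So every sequence $\epsilon\to0$ has a subsequence on which the conclusion holds with one constant. The conclusion only weakens as the constant grows. If no $K_1$ worked, choosing a counterexample $\epsilon<1/K_1$ for each integer $K_1$ would give a sequence with no such subsequence. ∎

### B.5 Lemma 6 (Finite Width)

Write the initialization as $\mathbf A_a=\epsilon G_a$, $\mathbf B=\epsilon G_{\mathrm{in}}$ and $\mathbf C_o^\top=\epsilon G_o$, and put $G_{a^\dagger}=G_a^\top$. Let $\mathcal U_D$ be the set of strings with at most $D$ letters, and let $N=|\mathcal U_{D+1}|$.

**Lemma 14.** *Let $d\ge2N$ and $\delta>0$. With probability at least $1-CN^2/(\delta^2\sqrt d)$, there is an isometry $V:\ell^2(\mathcal U_{D+1})\to\mathbb R^d$ such that, for all roots $r$, all $\alpha$ and all $b\in\ell^2(\mathcal U_D)$,*

$$|G_r-V\mathbf e_r|\le\delta,\qquad|G_\alpha Vb-VF_\alpha b|\le\delta|b|,\qquad\|Vb\|_\infty\le\delta|b|.$$

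*Proof.* Define the columns $V_r$ by applying Gram–Schmidt to the $G_r$. Then process the pairs $(\alpha,\omega)$ with $\omega\in\mathcal U_D$, in order of the length of $\omega$. At each step, reveal $G_\alpha V_\omega$, and let $V_{\alpha\omega}$ be its normalized component orthogonal to all earlier columns.

Given the past, the compression of $G_a$ to the orthogonal complements of its revealed right and left directions is a fresh Gaussian matrix. So the coordinate of $G_\alpha V_\omega$ along an earlier column $V_{\omega'}$ is a fresh $\mathcal N(0,1/d)$ variable, unless $(\alpha^\dagger,\omega')$ has already been processed. In that case it equals $\langle V_\omega,G_{\alpha^\dagger}V_{\omega'}\rangle$, which was determined at that earlier step.

Every coordinate of $G_\alpha V_\omega$ is therefore of one of three kinds:

- zero;
- an $\mathcal N(0,1/d)$ variable;
- the norm $\chi$ of an $\mathcal N(0,\mathrm{Id}/d)$ vector projected onto a subspace of codimension at most $N$.

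The third kind occurs exactly when $\omega'=\alpha\omega$ or $\omega=\alpha^\dagger\omega'$. These are the positions at which $F_\alpha$ has a $1$. Moreover, $\mathbb E(\chi-1)^2\le\mathbb E(\chi^2-1)^2\le2/d+N^2/d^2$.

By rotation invariance, each column is uniform on the sphere, so $\mathbb E\|V_\omega\|_4^2\le\sqrt{3/d}$. Altogether,

$$\mathbb E\Big[\sum_r|G_r-V_r|^2+\sum_{\alpha,\,\omega\in\mathcal U_D}|G_\alpha V_\omega-VF_\alpha\mathbf e_\omega|^2+\sum_\omega\|V_\omega\|_4^2\Big]\le\frac{CN^2}{\sqrt d}.$$

Markov's inequality and Cauchy–Schwarz complete the proof. ∎

*Proof of Lemma 6.* We use the standard Gaussian bound $\Pr(\|G_a\|>3)\le e^{-d/2}$. Let $\Lambda$ be the constant in (1) for radius $K_1+2$, and put $\delta=\epsilon^{\Lambda K_1+2}$.

*Localization.* Let $l\ge1$ bound the lengths of the training words, and put $\Delta(t)=\theta(t)-\theta(0)$. Let $\Delta_j$ be the compression of $\Delta$ to $\ell^2(\mathcal U_{jl})$. Each $F_\alpha$ lengthens strings by at most one letter, so $\nabla\mathcal L(\theta(0)+\Delta_j)$ is supported on $\mathcal U_{(j+1)l}$. By (1), the tails $\tau_j=\|\Delta-\Delta_j\|_F$ satisfy

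$$\tau_0(t)\le\Lambda t,\qquad\tau_{j+1}(t)\le\Lambda\int_0^t\tau_j .$$

Hence $\tau_j(t)\le(\Lambda t)^{j+1}/(j+1)!$. Choose $j=O(\log(1/\epsilon))$ with $\tau_j\le\delta$ on $[0,T]$, and put $D=(j+1)l$. Then $N\le\epsilon^{-C}$. For $d\ge\epsilon^{-K_2}$ with $K_2$ large, Lemma 14 and the bounds $\|G_a\|\le3$ hold together with probability at least $1-\epsilon$.

*Comparison.* Let $\Pi$ be the projection onto $\ell^2(\mathcal U_D)$. Let $\mathcal J$ compress parameters by $\Pi$ and transport them to $\mathbb R^d$ by $V$. It increases neither norm.

Compare the finite network at $\Theta(0)+\mathcal J\Delta_j$ with the free network at $\theta(0)+\Delta_j$. By induction along a training word, each forward and backward vector of the former is within $O(\delta)$ of the image under $V$ of its free counterpart. For matrix multiplications this is Lemma 14. For activations, each pre-activation $z$ has $\|z\|_\infty=O(\delta)$. This gives $|\phi(z)-z|=O(\delta)$ and $\operatorname{diag}\phi'(z)=\mathrm{Id}+O(\delta)$.

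The gradient formulas of Appendix B.1 now give

$$\big\|\nabla\mathcal L(\Theta(0)+\mathcal J\Delta_j)-\mathcal J\nabla\mathcal L(\theta(0)+\Delta_j)\big\|_F=O(\delta).$$

By (1), the same holds with $\Delta$ in place of $\Delta_j$. So $\Theta(0)+\mathcal J\Delta(t)$ solves the finite-width GF equation up to an error $O(\delta)$. Grönwall's inequality yields

$$\|\Theta(t)-\Theta(0)-\mathcal J\Delta(t)\|_F\le C\delta Te^{\Lambda T}\le\epsilon\qquad(t\le T).$$

This also keeps $\Theta(t)$ in the ball on which (1) was used.

*The state vectors.* Both $\Delta(T)$ and its compression by $\Pi$ are within $O(\epsilon^{1/K_1})$ of $\Theta[g,n]$. Every $q\in Q_{\mathcal D}$ has an in-edge of weight at least $K_1^{-2}$, so $|n_q-\Pi n_q|=O(\epsilon^{1/K_1})$. The projection $\Pi$ preserves the sectors. Hence the vectors $u_q=V\Pi n_q/|\Pi n_q|$ are orthonormal, satisfy $\|u_q\|_\infty\le\delta$, and give the stated bound. ∎

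### B.6 Lemma 7 (Long Words and Long Training)

*Item 1.* Let $\mathbf A^*_a$ be the transition matrices of $\Theta[g,u]$. Any product of them is a weighted partial permutation of the $u_q$, with weights of the form $g_{q'}/g_q$. Its norm is therefore at most $K_1^2$.

Put $E_i=\max_{|w|\le i}|h(w)-h^*(w)|$, and suppose $E_i\le1$. For $|w|\le i$, the pre-activation $z=\mathbf A_ah(w)$ equals $h^*(wa)+O(\delta+E_i)$. Since $\|u_q\|_4^2\le\delta$,

$$|\phi(z)-z|\le C\|z\|_4^2\le C(\delta+E_i^2).$$

It follows that

$$h(wa)-h^*(wa)=\mathbf A^*_a\big(h(w)-h^*(w)\big)+O(\delta+E_i^2).$$

Unrolling gives $E_{i+1}\le C(i+2)(\delta+E_i^2)$. By induction, $E_i\le2C(i+1)\delta$ for $i\le\delta^{-1/3}$, because this bound implies $E_i^2\le\delta$ when $\delta$ is small.

*Item 2.* We have $\hat f_{\mathcal D}=\hat f$ on $\mathcal D$, so item 1 gives $\mathcal L(\Theta)=O(\delta^2)$. Now apply (2).

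*Item 3.* Let $\phi=\mathrm{id}$. At any parameter point, consider all forward vectors of training words, and all vectors obtained by backpropagating a row of $\mathbf C$ through a suffix of a training word. Their span has dimension at most some $N_0$ independent of $d$. Compression to this span preserves $\mathcal L$ and $\|\nabla\mathcal L\|_F$, and does not increase $\|\Theta\|$.

The inequality of Łojasiewicz (1963) states that, near a zero of a real-analytic function $\mathcal L$, one has $|\mathcal L|^\alpha\le C|\nabla\mathcal L|$ for some $\alpha\in(0,1)$. Apply it at width $N_0$ on the compact set $\{\mathcal L=0,\ \|\Theta\|\le K_1^2+1\}$. By compactness and compression, there are $\alpha<1$, $C$ and $l_0>0$ such that, at every width,

$$\mathcal L^\alpha\le C\|\nabla\mathcal L\|_F\qquad\text{whenever }\|\Theta\|\le K_1^2+1\text{ and }\mathcal L\le l_0 .$$

In this region, GF satisfies $\|\dot\Theta\|_F\le-C'\frac d{dt}\mathcal L^{1-\alpha}$. Its total length is therefore $O(\delta^{2(1-\alpha)})$, and for small $\delta$ it never leaves the region. It converges to a critical point, at which the displayed inequality forces $\mathcal L=0$. ∎
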